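# SELF-CONCORDANT BARRIERS WITH DEFINABLE GRADIENTS FOR ALL PROPER DEFINABLE CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\subset\mathbb R^n$ be a proper closed convex set that is definable in an o-minimal structure on the real field. We prove that, for every $\varepsilon>0$, $X$ has an $(n+\varepsilon)$-self-concordant barrier $-\lambda\log q$ with $q$ definable in the same structure. If $X$ is semialgebraic, then $q$ can be chosen real analytic and semialgebraic. The proof approximates the universal barrier and any finite number of its derivatives, uniformly in the local norm, by means of a definable smoothing theorem on a group of affine maps. We then address two questions of Chua and Hien [*SIAM J. Optim.*, 25 (2015), pp. 1034–1063] on variational inequalities with monotone $C^1$ maps. The smoothing approximation of the universal barrier is semismooth for every $X$ as above, without any conjecture on the tameness of volumes. For every self-concordant barrier of a proper closed convex set, the smoothed Newton matrices are uniformly nonsingular near a solution if and only if that solution is strongly regular.

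**Key words.** self-concordant barrier, o-minimal structure, Nash function, semismoothness, smoothing Newton continuation, strong regularity

**AMS subject classifications.** 90C25, 90C33, 90C51, 03C64, 14P20

## 1. Introduction

Let $X\subset\mathbb R^n$ be a closed convex set that is *proper*, meaning that it has interior points and contains no line. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and continuously differentiable. The variational inequality $VI(X,F)$ asks for $x\in X$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in X$.

Extending work of Chua and Li [6], Chua and Hien [5] use a barrier $f$ of $X$ to smooth the Euclidean projector $\Pi_X$. They define $p$ by
$$p(z,\mu)+\mu^2\nabla f(p(z,\mu))=z\quad(\mu>0),\qquad p(z,\mu)=\Pi_X(z)\quad(\mu\le0),\tag{1.1}$$
and apply the continuation algorithm of Hayashi, Yamashita, and Fukushima [13] to
$$H^{\rm nat}(x,y,\mu,\omega)=\big(x-p(x-y,\mu),\ F(x)+\max\{\omega,0\}x-y\big).\tag{1.2}$$
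They obtain superlinear convergence when $\nabla f$ is definable in an o-minimal structure and the Newton matrices are uniformly nonsingular. Their paper ends with one open question about each hypothesis.

The first hypothesis raises a question that does not depend on the algorithm: *does a definable convex set have a good barrier with a definable gradient?* Several constructions give self-concordant barriers with parameter $O(n)$. They include the universal barrier of Nesterov and Nemirovski [20], whose parameter is at most $n$ by Lee and Yue [18], the entropic barrier [3], and the canonical barrier of a cone [10, 14]. The first two are defined by integration and the third by a Monge–Ampère equation, so their definitions give no control on definability. Barriers with semialgebraic gradients are known for special classes, such as hyperbolicity cones [12].

The most general result we know is [5, Theorem 5.2], which rests on work of Kaiser [15]. If $X$ is definable in $\mathbb R_{\rm an}^{\mathbb R_{\rm alg}}$, then the gradient of its universal barrier is definable in $\mathbb R_{\rm an,exp}$. The larger structure is not polynomially bounded, so this yields no order of convergence even for semialgebraic $X$. For other structures, Chua and Hien appeal to Kaiser's conjecture that volumes of definable families are definable in an o-minimal expansion.

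Our main result, Theorem 4.3, answers the question in every o-minimal structure, without enlarging the structure. Every proper definable closed convex set has an $(n+\varepsilon)$-self-concordant barrier $-\lambda\log q$ with $q$ definable. For semialgebraic sets, $q$ can be a Nash function, that is, real analytic and semialgebraic. This covers the copositive cone and the cones of nonnegative forms, for example. The number $n$ cannot be lowered in general, as the cube shows [20, Proposition 2.3.6]. We do not bound the cost of evaluating $q$.

These barriers approximate the universal barrier closely enough that its own smoothing approximation inherits semismoothness (Theorem 5.2). This is the property that [5] needs from Kaiser's conjecture, and we obtain it independently of the conjecture.

The second question in [5] asks for a condition that ensures uniform nonsingularity and does not depend on the barrier. For self-concordant barriers, we show that Robinson's strong regularity [23] is necessary and sufficient for uniform nonsingularity near a solution (Theorem 6.2). Equivalences of this kind for semidefinite programming are due to Chan and Sun [4]. Hence the algorithm converges superlinearly on every proper definable set when the solution is strongly regular.

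The difficulty in the main result is that self-concordance requires uniform bounds on third derivatives in norms that degenerate anisotropically at the boundary. Convolutions and infinite partitions of unity do not preserve definability. We therefore lift the problem to a group of affine maps, where the local norms become one left-invariant metric, and construct definable cutoff functions for that metric.

Our induction on dimension follows the pattern used by Kocel-Cynk, Pawłucki, and Valette [16] for Euclidean cutoff functions. Lemma 3.1 is an invariant counterpart of derivative estimates of Kurdyka and Pawłucki [17]. The study of definable sets at infinity in groups by Peterzil and Starchenko [21] suggested that such a counterpart should hold. We also use Gårding's smoothing operator [11] and a compactness argument in the spirit of Benzécri [1].

Section 2 collects the results that we quote. Section 3 proves the smoothing theorem, and section 4 constructs the barriers. Sections 5 and 6 treat semismoothness and nonsingularity.

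**1.1. Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\preceq$ for the semidefinite order. The derivative of a map $P$ is $\mathbf JP$. The $j$th derivative of $t\mapsto f(x+th)$ at $0$ is $D^jf(x)[h]$. The empty set has dimension $-\infty$ and lies at infinite distance from every point.

## 2. Background

**2.1. O-minimal structures.** Fix an o-minimal structure $\mathcal O$ on the real field. "Definable" means definable in $\mathcal O$. Sets and maps obtained from definable ones by first-order formulas are definable; this covers closures, derivatives, and tangent spaces. We use three further facts [7, 8].

- For each finite $m$, every definable set is a finite union of definable embedded $C^m$ submanifolds.
- Every nonempty definable set $Z$ satisfies $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$.
- The members of a definable family of discrete sets are finite, with uniformly bounded cardinality.

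The structure is *polynomially bounded* if every definable function of one variable has at most polynomial growth at infinity. The semialgebraic sets form such a structure.

We also use the Efroymson–Shiota theorem [24]; see [16, Theorem 1.4]. Let $q$ be a semialgebraic $C^k$ function on an open semialgebraic set, and let $\eta$ be positive, continuous, and semialgebraic on that set. Then some Nash function $q'$ satisfies $|\partial^\alpha(q'-q)|\le\eta$ for all $|\alpha|\le k$.

**2.2. Self-concordant barriers.** A *$\vartheta$-self-concordant barrier* of $X$ is a convex $C^3$ function $f$ on $\operatorname{int}X$ that tends to $\infty$ at the boundary and satisfies
$$|D^3f(x)[h]|\le2\|h\|_x^3,\qquad|Df(x)[h]|\le\sqrt\vartheta\,\|h\|_x,\qquad\text{where }\|h\|_x^2=D^2f(x)[h].$$
Since $X$ is proper, $\nabla^2f$ is positive definite. The following facts are in [19, Chapter 4].

PROPOSITION 2.1. *Let $f$ be a $\vartheta$-self-concordant barrier of $X$, and let $x,y\in\operatorname{int}X$.*

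1. *$\{h:\|h\|_x\le1\}\subseteq(X-x)\cap(x-X)\subseteq\{h:\|h\|_x\le\vartheta+2\sqrt\vartheta\}$.*
2. *The derivative of $\nabla^2f$ at $x$ in the direction $h$ lies between $\pm2\|h\|_x\nabla^2f(x)$. If $r=\|y-x\|_x<1$, then $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\nabla^2f(x)$.*
3. *Suppose $x$ minimizes $\psi$, the sum of $f$ and a convex quadratic. If $|\nabla^2\psi(y)^{-1/2}\nabla\psi(y)|\le\delta<1$, then $\|x-y\|_y\le\delta/(1-\delta)$.*

The *universal barrier* of $X$ is $f_X(x)=\log\operatorname{vol}((X-x)^\circ)$, where $^\circ$ denotes the polar. It is $n$-self-concordant [18, Theorem 2]. If $Y$ is a proper closed convex set with $0\in\operatorname{int}Y$, the substitution $y\mapsto y/(1-\langle y,b\rangle)$ gives
$$f_Y(b)=\log\int_{Y^\circ}(1-\langle y,b\rangle)^{-n-1}\,dy\qquad(b\in\operatorname{int}Y).\tag{2.1}$$
If $Y=A^{-1}(X-x)$ with $\det A>0$, then
$$f_Y(b)=f_X(x+Ab)+\log\det A.\tag{2.2}$$

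**2.3. Smoothing approximations.** A Lipschitz map $P$ is *semismooth* if it is directionally differentiable everywhere and, at each $w$,
$$P(w+h)-P(w)-P'(w+h;h)=o(|h|)\quad\text{as }h\to0;\tag{2.3}$$
see [9, 22]. Definable Lipschitz maps are semismooth [2].

By *the algorithm* we mean [5, Algorithm 4.2]. It takes damped Newton steps on (1.2) in $(x,y)$ while driving $\mu$ and $\omega$ to zero. Its *Newton matrices* are $\mathbf J_{(x,y)}H^{\rm nat}$. A family of matrices is *uniformly nonsingular* if the inverses exist and are bounded.

THEOREM 2.2 (Theorems 3.1, 3.4, and 4.3 and Proposition 3.6 of [5]). *Let $p$ be defined by a $\vartheta$-self-concordant barrier $f$.*

1. *The map $p$ is nonexpansive in $z$ and $\sqrt\vartheta$-Lipschitz in $\mu$. It is semismooth if $\nabla f$ is definable.*
2. *Suppose $VI(X,F)$ has a nonempty bounded solution set. Unless it stops at a solution, the algorithm generates a bounded sequence with an accumulation point $w^*=(x^*,F(x^*))$, where $x^*$ is a solution.*
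3. *Suppose also that $p$ is semismooth and that the Newton matrices are uniformly nonsingular along each subsequence converging to $w^*$. Then the sequence converges superlinearly to $w^*$. The order is at least $1+\gamma$ for some $\gamma>0$ if $\nabla f$ is definable in a polynomially bounded structure and $\mathbf JF$ is locally Lipschitz.*

In [5], part 3 is stated with $\nabla f$ definable in place of $p$ semismooth. The proof of superlinear convergence uses definability only through [5, Proposition 3.7], to make $H^{\rm nat}$ semismooth. Semismoothness of $p$ gives this by composition.

## 3. Definable smoothing on a group of affine maps

Let $T$ be the group of upper triangular $n\times n$ matrices with positive diagonal. Let $\mathcal G$ be the group of affine maps
$$g=(A,x)=\begin{pmatrix}A&x\\0&1\end{pmatrix},\qquad A\in T,\ x\in\mathbb R^n.$$
It is an open semialgebraic subset of $I+\mathfrak g$, where $\mathfrak g$ is the space of upper triangular matrices of order $n+1$ with last row zero.

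Give a tangent vector $v$ at $g$ the length $|g^{-1}v|$. The resulting Riemannian distance is left invariant, and its closed balls are compact. For $\eta\in\mathfrak g$ with $|\eta|\le\frac12$,
$$\operatorname{dist}(g,g(I+\eta))\le2|\eta|.\tag{3.1}$$
Write $Z^r=\{g:\operatorname{dist}(g,Z)<r\}$. Closures are taken in $\mathcal G$. The distance is used only in estimates and need not be definable.

For $\xi\in\mathfrak g$, let $L_\xi u(g)=\frac d{ds}u(g(I+s\xi))|_{s=0}$. The *invariant derivatives* of $u$ of order $j$ are the functions $L_{\xi_1}\cdots L_{\xi_j}u$, with the $\xi_i$ taken from a fixed orthonormal basis of $\mathfrak g$. Let $\|u\|_{(k)}$ be the largest supremum norm among those of orders $0,\dots,k$. For $k\ge1$, put
$$\mathcal A_k=\{u\in C^k(\mathcal G):u\text{ is definable and }\|u\|_{(k)}<\infty\}.$$
This is an algebra of Lipschitz functions, closed under composition with semialgebraic $C^k$ functions on $\mathbb R$. It is also closed under the right translations $R_tu(g)=u(gt)$, because
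$$L_\xi R_t=R_tL_{t^{-1}\xi t}.\tag{3.2}$$

**3.1. Cutoff functions.** Fix $k\ge1$. Let $E\subseteq\mathfrak g$ be a subspace with orthonormal basis $e_1,\dots,e_d$. A *sheet over $E$* is a definable embedded $C^{k+2}$ submanifold $Z\subseteq\mathcal G$ such that, at every $z\in Z$,
$$z^{-1}T_zZ=\{e+a(z)e:e\in E\}$$
for a linear map $a(z):E\to E^\perp$ with $\|a(z)\|\le1$. The map $a$ and the tangent fields $V_i(z)=z(e_i+a(z)e_i)$ are definable and $C^{k+1}$. Each $V_i$ has length at most $2$.

LEMMA 3.1. *Let $Z$ be a sheet of dimension $d$, and let $\delta>0$. There is a definable set $W$ with $\dim W<d$ and $\operatorname{cl}Z\setminus Z\subseteq W\subseteq\operatorname{cl}Z$ such that all the maps $V_{i_1}\cdots V_{i_j}a$, $j\le k$, are bounded on $\{z\in Z:\operatorname{dist}(z,W)>\delta\}$.*

*Proof.* Put $\rho=\delta/k$. We construct increasing definable sets $W_j\subseteq\operatorname{cl}Z$ of dimension less than $d$, and constants $C_j>0$, such that the entries of these maps of orders at most $j$ are bounded by $C_j$ where $\operatorname{dist}(z,W_j)>j\rho$. Start with $W_0=\operatorname{cl}Z\setminus Z$ and $C_0=1$.

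Let $j<k$. For each entry $b$ of a map of order $j$, each $i$, and each sign, consider the relatively open definable set
$$U=\{z\in Z:\pm V_ib(z)>4C_j/\rho\}.$$
Form $W_{j+1}$ by adding to $W_j$ the boundaries in $Z$ of these finitely many sets. Each boundary has dimension less than $d$.

Suppose $z\in U$ and $\operatorname{dist}(z,W_{j+1})>(j+1)\rho$. The closed ball of radius $\rho$ about $z$ misses $W_0$, so it meets $Z$ in a compact set. The integral curve of $V_i$ from $z$ therefore exists for time $\rho/2$ and stays in this ball. It cannot cross the boundary of $U$, so $b$ changes by more than $2C_j$ along it. But the curve stays at distance greater than $j\rho$ from $W_j$, where $|b|\le C_j$. This contradiction lets us take $C_{j+1}=\max\{C_j,4C_j/\rho\}$. Finally, set $W=W_k$. ∎

Different parts of a sheet can come arbitrarily close to each other, so it need not have a tubular neighborhood of uniform width. We add up the contributions of all nearby parts instead.

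LEMMA 3.2. *Let $Z$, $\delta$, and $W$ be as in Lemma 3.1. There is a definable $v:\mathcal G\to[0,\infty)$ with $v\ge1$ on $Z$ and $v=0$ off $Z^\delta$. On $\Omega=\{g:\operatorname{dist}(g,W)>2\delta\}$, it is $C^k$ and its invariant derivatives of orders $0,\dots,k$ are bounded.*

*Proof.* For $\eta\in E^\perp$ and a linear map $a:E\to E^\perp$, define
$$\Lambda_{\eta,a}:E\times E^\perp\to\mathfrak g,\qquad(e,\zeta)\mapsto(I+\eta)(e+ae)-\zeta.$$
This map is invertible when $\eta=0$. By compactness, there is $0<\tau<\min\{\frac12,\frac\delta2\}$ such that it is invertible whenever $|\eta|\le\tau$ and $\|a\|\le1$. Let
$$S(g)=\{\eta\in E^\perp:|\eta|\le\tau,\ g(I+\eta)\in Z\}.$$
Invertibility means that $\eta\mapsto g(I+\eta)$ is transversal to $Z$ at each point of $S(g)$. The dimensions are complementary, so $S(g)$ is discrete. Hence these sets are finite, with uniformly bounded cardinality. Put
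$$v(g)=\sum_{\eta\in S(g)}\beta(\eta),\qquad\beta(\eta)=\max\{1-4|\eta|^2/\tau^2,\,0\}^{k+1}.$$
The bound on the number of terms makes $v$ definable. We have $v\ge1$ on $Z$, and (3.1) gives $v=0$ off $Z^\delta$.

For $g\in\Omega$ and $|\eta|\le\tau$, the point $g(I+\eta)$ is at distance greater than $\delta$ from $W$. Thus $S(g)$ is unchanged if $Z$ is replaced by $\operatorname{cl}Z$, and the graph of $S$ is closed over $\Omega$.

Fix $g_0\in\Omega$. The implicit function theorem extends each element of $S(g_0)$ to a locally unique $C^{k+2}$ solution $\eta(g)\in E^\perp$ of $g(I+\eta)\in Z$. By closedness of the graph, these branches contain all of $S(g)$ for $g$ near $g_0$. Branches that start at $|\eta|=\tau$ contribute nothing near $g_0$. So $v$ is locally the sum of $\beta(\eta(g))$ over the branches, and is $C^k$.

It remains to bound the derivatives of one branch. Put $z(g)=g(I+\eta(g))$ and write $L_\xi z=\sum_ic_iV_i(z)$. Differentiating the definition of $z$ gives
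$$\Lambda_{\eta,a(z)}\Big(\sum_ic_ie_i,\ L_\xi\eta\Big)=\xi(I+\eta).$$
Thus the $c_i$ and $L_\xi\eta$ are fixed smooth functions of $(\eta,a(z))$, which ranges over a compact set. By induction, each invariant derivative of $\eta$ of order at most $k$ is a polynomial in the entries of $V_{i_1}\cdots V_{i_j}a(z)$, $j<k$, whose coefficients are fixed smooth functions of $(\eta,a(z))$. Since $\operatorname{dist}(z,W)>\delta$, Lemma 3.1 bounds these entries. ∎

PROPOSITION 3.3 (cutoff functions). *For every definable $Z\subseteq\mathcal G$ and $r>0$, there is $\chi\in\mathcal A_k$ with $0\le\chi\le1$, $\chi=1$ on $Z^r$, and $\chi=0$ off $Z^{2r}$.*

*Proof.* We first show that it suffices to find $u\in\mathcal A_k$ with
$$u\ge0,\qquad u\ge1\text{ on }Z,\qquad u=0\text{ off }Z^r.\tag{3.3}$$
Such a function is Lipschitz, so $u\ge\frac12$ on $Z^s$ for some $s>0$. Let $\mathcal B$ be the closed ball of radius $r$ about $I$. It is compact and closed under inversion. Hence there are $t_1,\dots,t_m\in\mathcal B$ such that every $b\in\mathcal B$ satisfies $\operatorname{dist}(bt_i,I)<s$ for some $i$.

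Each $g\in Z^r$ has the form $zb$ with $z\in Z$ and $b\in\mathcal B$, so $\sum_iu(gt_i)\ge\frac12$. The sum vanishes off $Z^{2r}$, because $\operatorname{dist}(g,gt_i)\le r$. Take $\chi=\theta\circ\sum_iR_{t_i}u$, where $\theta:\mathbb R\to[0,1]$ is semialgebraic and $C^k$, with $\theta(0)=0$ and $\theta=1$ on $[\frac12,\infty)$.

We now argue by induction on $d=\dim Z$, the empty set being trivial. Decompose $Z$ into definable $C^{k+2}$ submanifolds. The compact Grassmannian of $d$-planes in $\mathfrak g$ is covered by finitely many open sets, each consisting of the graphs of norm less than $1$ over a fixed $E$. So $Z$ is a finite union of sheets and a set of smaller dimension.

Functions satisfying (3.3) can be added over a finite union. The set of smaller dimension is handled by induction, with radius $r/2$. We may therefore assume that $Z$ is a sheet.

Take $W$ and $v$ from the two lemmas with $\delta=r/6$. By induction, there is $\chi'\in\mathcal A_k$ with values in $[0,1]$ that equals $1$ on $W^{3\delta}$ and vanishes off $W^{6\delta}\subseteq Z^r$. The open sets $W^{3\delta}$ and $\Omega$ cover $\mathcal G$. Hence $u=\chi'+(1-\chi')v$ belongs to $\mathcal A_k$, and it satisfies (3.3). ∎

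**3.2. Approximation with derivatives.**

THEOREM 3.4 (definable smoothing). *Let $\varphi\in C^{k+1}(\mathcal G)$ satisfy $\|\varphi\|_{(k+1)}<\infty$. Suppose $\varphi$ is a uniform limit of definable functions, not necessarily continuous. Then for every $\varepsilon>0$ there is $u\in\mathcal A_k$ with $\|\varphi-u\|_{(k)}<\varepsilon$.*

*Proof.* We first approximate $\varphi$ uniformly by elements of $\mathcal A_{k+1}$. We may assume $\varphi\ge0$. Given $\delta>0$, choose a definable $\psi$ with $|\varphi-\psi|\le\delta$. Choose $r>0$ such that $\varphi$ changes by at most $\delta$ over distance $2r$.

Only finitely many of the sets $\{\psi\ge j\delta\}$, $j=1,2,\dots$, are nonempty. Let $\chi_j\in\mathcal A_{k+1}$ be their cutoff functions for the radius $r$. Then $\chi_j=1$ where $\varphi\ge(j+1)\delta$, and $\chi_j=0$ where $\varphi<(j-2)\delta$. Hence $|\varphi-\delta\sum_j\chi_j|\le2\delta$.

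Next, let $\varrho$ be a smooth compactly supported probability density for the left Haar measure, and put
$$\mathcal M\psi(g)=\int\psi(gt)\varrho(t)\,dt=\int\psi(t)\varrho(g^{-1}t)\,dt.$$
Differentiating the second integral gives $\|\mathcal M\psi\|_{(k)}\le C_\varrho\|\psi\|_{(0)}$. Moreover, if $\|\psi\|_{(k+1)}<\infty$, then $t\mapsto R_t\psi$ is continuous in $\|\cdot\|_{(k)}$. This follows from (3.2), since the invariant derivatives of $\psi$ of orders at most $k$ are Lipschitz and $\operatorname{dist}(gt,gt')=\operatorname{dist}(t,t')$.

Choose $\varrho$ supported so close to $I$ that $\|\varphi-\mathcal M\varphi\|_{(k)}<\varepsilon/3$. By the first part, choose $w\in\mathcal A_{k+1}$ with $\|\mathcal M\varphi-\mathcal Mw\|_{(k)}<\varepsilon/3$. By continuity of $t\mapsto R_tw$, some finite Riemann sum $u=\sum_ic_iR_{t_i}w$ satisfies $\|\mathcal Mw-u\|_{(k)}<\varepsilon/3$. This $u$ belongs to $\mathcal A_k$. ∎

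## 4. Barriers with definable gradients

In this section, $X$ is a proper definable closed convex set, $f=f_X$ is its universal barrier, and $\|\cdot\|_x$ is the local norm of $f$.

For $x\in\operatorname{int}X$, let $A(x)$ be the unique element of $T$ with $A(x)^T\nabla^2f(x)A(x)=I$. For $g=(A,x)\in\mathcal G$ with $x\in\operatorname{int}X$, put
$$\Gamma(g)=A(x)^{-1}A,\qquad\Phi(g)=\frac{e^{-f(x)}}{\det A}.$$
Let $Y=g^{-1}X=A^{-1}(X-x)$. By (2.2),
$$\Gamma(g)^T\Gamma(g)=\nabla^2f_Y(0),\qquad\Phi(g)=e^{-f_Y(0)}.\tag{4.1}$$
In particular, $\Gamma(g)$ is the Cholesky factor of $\nabla^2f_Y(0)$.

LEMMA 4.1. *Let $T_0\subset T$ be compact. On $\{g:\Gamma(g)\in T_0\}$, the function $\Phi$ lies between two positive constants. If $\sigma\in C^\infty(T\times(0,\infty))$ vanishes outside $T_0\times(0,\infty)$, then*
$$\varphi(A,x)=\begin{cases}\sigma(\Gamma(A,x),\Phi(A,x))&\text{if }x\in\operatorname{int}X,\\0&\text{otherwise}\end{cases}$$
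*satisfies the hypotheses of Theorem 3.4 for every $k$.*

*Proof.* Let $\mathcal P$ be the space of compact convex subsets of $\mathbb R^n$ that contain $0$ and have nonempty interior, with the Hausdorff metric. Its members are the polars $Y^\circ$ of the proper closed convex sets $Y$ with $0\in\operatorname{int}Y$. By (2.1), every derivative of $f_Y$ at $0$ is a continuous function of $Y^\circ\in\mathcal P$. So (4.1) expresses $\Gamma$ and $\Phi$ as continuous functions on $\mathcal P$, evaluated at $P(g)=(g^{-1}X)^\circ$.

We claim that $\mathcal K=\{P\in\mathcal P:\Gamma(P)\in T_0\}$ is compact. For $P=Y^\circ\in\mathcal K$, Proposition 2.1(1) places $Y\cap(-Y)$ between two fixed balls centered at $0$. The same then holds for its polar $\operatorname{conv}(P\cup-P)$. By Blaschke's theorem, every sequence in $\mathcal K$ has a subsequence converging to a compact convex set. The limit contains $0$ and spans $\mathbb R^n$, so it lies in $\mathcal P$. By continuity it lies in $\mathcal K$. This proves the claim and the bounds on $\Phi$.

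Clearly $\varphi$ is smooth where $x\notin\partial X$. If $\varphi(A,x)\ne0$, then $x+Ab\in X$ for all $b$ in a fixed ball centered at $0$. So $\varphi$ vanishes near every $(A,x)$ with $x\in\partial X$, and it is smooth on $\mathcal G$.

For $t=(B,b)$ near $I$, we have
$$\Gamma(gt)^T\Gamma(gt)=B^T\nabla^2f_Y(b)B,\qquad\Phi(gt)=e^{-f_Y(b)}/\det B.$$
Hence each invariant derivative of $\varphi$ at $g$ is a continuous function of $P(g)$ that vanishes off $\mathcal K$. All these derivatives are therefore bounded.

Finally, write $\varphi(g)=\Theta(P(g))$ for $x\in\operatorname{int}X$. The function $\Theta$ is continuous with compact support, and so is uniformly continuous on $\mathcal P$. Given $\delta>0$, choose $r>0$ such that $\Theta$ changes by at most $\delta$ over Hausdorff distance $r$. Cover $\mathcal K$ by balls of radius $r$ about finitely many polytopes $P_1,\dots,P_m\in\mathcal P$.

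Set $\psi(g)=\Theta(P_i)$ for the first $i$ such that $P(g)$ is within $r$ of $P_i$. Set $\psi(g)=0$ if there is no such $i$ or if $x\notin\operatorname{int}X$. These conditions are first-order in $X$, so $\psi$ is definable. By construction, $|\varphi-\psi|\le\delta$. ∎

THEOREM 4.2 (approximation of the universal barrier). *For every integer $k\ge1$ and every $\varepsilon>0$, there is a definable $C^k$ function $q:\operatorname{int}X\to(0,\infty)$ such that*
$$|D^j(f+\log q)(x)[h]|\le\varepsilon\|h\|_x^j\qquad(x\in\operatorname{int}X,\ h\in\mathbb R^n,\ 0\le j\le k).\tag{4.2}$$
*If $X$ is semialgebraic, $q$ can be chosen to be a Nash function. If $X$ is a cone, $q$ can in addition be chosen positively homogeneous of degree $n$.*

*Proof.* Write $U_s=\{g:|\Gamma(g)-I|<s\}$ for $0<s\le\frac12$. This set is open, and its fiber over $x\in\operatorname{int}X$ is $\{A(x)B:|B-I|<s\}$. Choose a smooth compactly supported $\sigma_0$ on $T$ that equals $1$ where $|B-I|\le\frac12$.

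Apply Lemma 4.1 and Theorem 3.4 to $\sigma_0(\Gamma)\Phi$ and to the entries of $\sigma_0(\Gamma)\Gamma$. On $U_{1/2}$, the function $\Phi$ and the entries of $\Gamma$ are then uniform limits of elements of $\mathcal A_k$, together with their invariant derivatives up to order $k$.

There is also a definable set $U$ with $U_{1/4}\subseteq U\subseteq U_{1/2}$. Indeed, take a smooth function of $\Gamma$ that is $1$ on $U_{1/4}$ and $0$ off $U_{1/2}$. Approximate it within $\frac14$ by a definable $\psi$, and let $U=\{\psi>\frac12\}$.

The rest of the proof has four parts.

(1) *A definable frame.* Let $\widetilde\Gamma$ be an upper triangular approximation of $\Gamma$ with entries in $\mathcal A_k$. For $x_0\in\operatorname{int}X$, put $g_0=(A(x_0),x_0)$ and
$$\kappa(B,b)=\widetilde\Gamma\big(g_0\cdot(B,b)\big)=\widetilde\Gamma\big(A(x_0)B,\ x_0+A(x_0)b\big).$$
For $(B,b)$ in a fixed compact subset of $\mathcal G$, the partial derivatives of $\kappa$ are linear combinations of invariant derivatives of $\widetilde\Gamma$. The coefficients are bounded and do not depend on $x_0$. Since $\Gamma(g_0\cdot(B,0))=B$, we can fix $\widetilde\Gamma$ so that, for every $x_0$,
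$$|\kappa(B,0)-B|\le\tfrac18,\qquad\|\mathbf J_B\kappa(B,0)-\mathrm{id}\|\le\tfrac12\qquad\text{when }|B-I|<\tfrac12.\tag{4.3}$$
Then $\kappa(\cdot,0)$ is injective on this ball, and $B\mapsto I+B-\kappa(B,0)$ is a contraction of $\{|B-I|\le\frac18\}$. So $\kappa(B,0)=I$ has exactly one solution with $|B-I|<\frac12$, and that solution satisfies $|B-I|\le\frac18$.

Consequently, for each $x\in\operatorname{int}X$ there is exactly one $s(x)=(\widetilde A(x),x)\in U$ with $\widetilde\Gamma(s(x))=I$. The map $s$ is definable and takes values in $U_{1/4}$. By uniqueness and the implicit function theorem, it is $C^k$, and for small $b$,
$$s(x_0+A(x_0)b)=g_0\cdot(B(b),b),\qquad\kappa(B(b),b)=I.\tag{4.4}$$
Implicit differentiation and (4.3) bound the derivatives of $B(b)$ at $b=0$ up to order $k$, independently of $x_0$.

(2) *The function $q$.* Keep $s$ fixed. For small $\delta>0$, choose $\widetilde\Phi\in\mathcal A_k$ whose invariant derivatives up to order $k$ are within $\delta$ of those of $\Phi$ on $U_{1/2}$. Define
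$$q(x)=\det\widetilde A(x)\cdot\widetilde\Phi(s(x)).$$
On $U_{1/2}$, the function $\Phi$ is bounded away from zero and has bounded invariant derivatives. So $q>0$, and the invariant derivatives of $\log(\widetilde\Phi/\Phi)$ of orders $0,\dots,k$ are $O(\delta)$ there.

Since $e^{-f(x)}=\det\widetilde A(x)\cdot\Phi(s(x))$, we have
$$f+\log q=\log(\widetilde\Phi/\Phi)\circ s.$$
By (4.4) and the chain rule, the derivatives of $b\mapsto(f+\log q)(x_0+A(x_0)b)$ at $0$ of orders $0,\dots,k$ are $O(\delta)$, uniformly in $x_0$. As $\|A(x_0)b\|_{x_0}=|b|$, this gives (4.2) for small $\delta$.

(3) *Semialgebraic sets.* Carry out the construction in the semialgebraic structure. The Efroymson–Shiota theorem gives a Nash function $q'$ with
$$|\partial^\alpha(q'-q)(x)|\le\delta\,q(x)\,(1+|\widetilde A(x)|)^{-k}\qquad(|\alpha|\le k).$$
We have $|A(x_0)|\le2|\widetilde A(x_0)|$. In the variable $b$, the derivatives of $q'-q$ at $0$ are therefore $O(\delta q(x_0))$. Those of $q$ are $O(q(x_0))$, by (4.4) and the definition of $q$. So the derivatives of $\log(q'/q)$ are $O(\delta)$, and $q'$ can replace $q$.

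(4) *Cones.* Here $f(tx)=f(x)-n\log t$ for $t>0$, and so $\|x\|_x=\sqrt n$. Choose a linear function $\ell$ that is positive on $X\setminus\{0\}$, and put $\hat q(x)=\ell(x)^nq(x/\ell(x))$. This function is homogeneous of degree $n$, and it is Nash if $q$ is. Moreover,
$$(f+\log\hat q)(x)=(f+\log q)(x/\ell(x)).$$
By scaling, it suffices to check (4.2) where $\ell(x)=1$. There,
$$\frac{x+th}{\ell(x+th)}=x+\frac t{1+t\ell(h)}\,\big(h-\ell(h)x\big).$$
Proposition 2.1(1) gives $|\ell(h)|\le\|h\|_x$, and hence $\|h-\ell(h)x\|_x\le(1+\sqrt n)\|h\|_x$. Passing from $q$ to $\hat q$ thus multiplies the error in (4.2) by at most a constant depending on $n$ and $k$. ∎

THEOREM 4.3 (main theorem). *Let $X\subset\mathbb R^n$ be a proper closed convex set definable in $\mathcal O$, and let $\varepsilon>0$. Then $X$ has an $(n+\varepsilon)$-self-concordant barrier $-\lambda\log q$, where $\lambda>0$ and $q$ is definable in $\mathcal O$. In particular, its gradient is definable in $\mathcal O$.*

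*If $X$ is semialgebraic, $q$ can be chosen to be a Nash function. If $X$ is a cone, the barrier can in addition be chosen logarithmically homogeneous.*

*Proof.* Take $q$ from Theorem 4.2, with $k=3$ and error $\delta<1$. The function $f_1=-\log q$ is within $\delta$ of $f$, so it tends to $\infty$ at the boundary. It satisfies
$$D^2f_1(x)[h]\ge(1-\delta)\|h\|_x^2,\qquad|D^3f_1(x)[h]|\le(2+\delta)\|h\|_x^3,\qquad|Df_1(x)[h]|\le(\sqrt n+\delta)\|h\|_x.$$
Put $\lambda=(1+\delta/2)^2/(1-\delta)^3$. Then $\lambda f_1$ is a self-concordant barrier with parameter $\lambda(\sqrt n+\delta)^2/(1-\delta)$, which tends to $n$ as $\delta\to0$. Its gradient is $-\lambda\nabla q/q$. ∎

REMARK 4.4. A definable closed convex set with nonempty interior is the orthogonal sum of a linear subspace and a proper definable set in the complementary subspace. Composing a barrier of the latter with the orthogonal projection gives a barrier with finite parameter and definable gradient. So the barrier required in [5, Theorem 4.3] also exists for sets that contain lines.

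## 5. Semismoothness for the universal barrier

We now transfer semismoothness from the barriers of Theorem 4.3 to the universal barrier.

LEMMA 5.1. *Let $f$ be a $\vartheta$-self-concordant barrier of $X$, with local norm $\|\cdot\|_x$. Let $\tilde f$ be another self-concordant barrier of $X$ such that*
$$|D^j(f-\tilde f)(x)[h]|\le\delta\|h\|_x^j\qquad(j=1,2)$$
*for all $x$ and $h$. For sufficiently small $\delta$, the difference $p-\tilde p$ of their smoothing approximations is Lipschitz on $\mathbb R^n\times\mathbb R$ with modulus $C\delta$, where $C$ depends only on $\vartheta$.*

*Proof.* Fix $z$ and $\mu>0$, and put $x=p(z,\mu)$ and $\tilde x=\tilde p(z,\mu)$. The point $x$ minimizes $\psi(y)=f(y)+|y-z|^2/(2\mu^2)$. We have $\nabla\psi(\tilde x)=\nabla f(\tilde x)-\nabla\tilde f(\tilde x)$ and $\nabla^2\psi\succeq\nabla^2f$. So Proposition 2.1(3) gives $\|x-\tilde x\|_{\tilde x}\le\delta/(1-\delta)$.

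Put $H=\nabla^2f(x)$ and $\widetilde H=\nabla^2\tilde f(\tilde x)$. The hypothesis and Proposition 2.1(2), applied along the segment from $\tilde x$ to $x$, yield
$$(1-O(\delta))H\preceq\widetilde H\preceq(1+O(\delta))H,\qquad|H^{-1/2}(\nabla\tilde f(\tilde x)-\nabla f(x))|=O(\delta).$$
Differentiating (1.1) gives
$$\mathbf J_zp=J:=(I+\mu^2H)^{-1},\qquad\mathbf J_\mu p=-2\mu J\nabla f(x),\tag{5.1}$$
and likewise for $\tilde p$. The comparison of the Hessians implies $\widetilde J=J^{1/2}(I+\Delta)J^{1/2}$ with $\|\Delta\|=O(\delta)$. Also,
$$\|J^{1/2}\|\le1,\qquad\|\mu J^{1/2}H^{1/2}\|\le1,\qquad|H^{-1/2}\nabla f(x)|\le\sqrt\vartheta.$$
Hence both partial derivatives of $p-\tilde p$ are $O(\delta)$, uniformly for $\mu>0$. The map $p-\tilde p$ is continuous and vanishes for $\mu\le0$, which proves the lemma. ∎

THEOREM 5.2. *For every proper definable closed convex set, the smoothing approximation $p$ defined by the universal barrier is semismooth.*

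*Proof.* Let $\delta\to0$ in the proof of Theorem 4.3, so that $\lambda\to1$. By Lemma 5.1 and Theorem 2.2(1), there are semismooth maps $p_i$ such that $p-p_i$ has Lipschitz modulus $\delta_i\to0$.

The difference quotients of $p_i$ in a direction $h$ converge uniformly to those of $p$. So $p$ is directionally differentiable everywhere, and $|p'(w;h)-p_i'(w;h)|\le\delta_i|h|$. Applying (2.3) to $p_i$ gives
$$\limsup_{h\to0}\frac{|p(w+h)-p(w)-p'(w+h;h)|}{|h|}\le2\delta_i.$$
Now let $i\to\infty$. ∎

## 6. Uniform nonsingularity and superlinear convergence

**6.1. A criterion independent of the barrier.** Here $X$ is any proper closed convex set, definable or not, and $f$ is any $\vartheta$-self-concordant barrier of $X$. Let $x^*$ solve $VI(X,F)$. Put $M=\mathbf JF(x^*)$, $z^*=x^*-F(x^*)$, and
$$N_\mu(z)=F(x^*)+M(p(z,\mu)-x^*)+z-p(z,\mu).$$
The map $N_0$ is the normal map of the linearized problem and does not involve $f$. The solution $x^*$ is *strongly regular* when $N_0$ has a Lipschitz local inverse at $z^*$; see [23] and [9, Chapter 5]. By invariance of domain, this is equivalent to the existence of $c>0$ with
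$$|N_0(z)-N_0(z')|\ge c|z-z'|\qquad\text{for all }z,z'\text{ near }z^*.\tag{6.1}$$
Write $J(z,\mu)=\mathbf J_zp(z,\mu)$. By (5.1), $0\preceq J(z,\mu)\preceq I$.

LEMMA 6.1. *Let $\mu>0$ and $\theta=e^{|z'-z|/\mu}$. Then*
$$J(z',\mu)\preceq\theta J(z,\mu),\qquad I-J(z',\mu)\preceq\theta\,(I-J(z,\mu)).$$

*Proof.* Let $x(t)=p(z+t(z'-z),\mu)$ and $H(t)=\nabla^2f(x(t))$. By (5.1), $\mu^2JHJ=J(I-J)\preceq\frac14I$, so $\|\dot x\|_x\le|z'-z|/(2\mu)$. Proposition 2.1(2) then gives $\theta^{-1}H(0)\preceq H(1)\preceq\theta H(0)$. The claims follow from $J=(I+\mu^2H)^{-1}$ and $I-J=(I+\mu^{-2}H^{-1})^{-1}$. ∎

THEOREM 6.2. *For a monotone $C^1$ map $F$, the following are equivalent.*

(a) *The solution $x^*$ is strongly regular.*

(b) *The matrices $\mathbf J_{(x,y)}H^{\rm nat}(x,y,\mu,\omega)$ with $\mu>0$ are uniformly nonsingular in some neighborhood of $(x^*,F(x^*),0,0)$.*

*In particular, (b) holds either for every self-concordant barrier of $X$ or for none.*

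*Proof.* The Newton matrices are bounded near this point. Their limit points are the maps
$$(h,k)\mapsto(h-J(h-k),\,Mh-k),$$
where $J=\lim J(z_l,\mu_l)$ for some $z_l\to z^*$ and $\mu_l\downarrow0$. Substituting $v=h-k$, as in [5, Theorem 4.4], shows that (b) holds exactly when $MJ+I-J$ is nonsingular for every such $J$.

(a) $\Rightarrow$ (b). Suppose $(MJ+I-J)v=0$ with $v\ne0$. Put $h=Jv$ and $u=(I-J)v=-Mh$. By monotonicity,
$$0\le\langle v,J(I-J)v\rangle=-\langle h,Mh\rangle\le0.$$
So $J(I-J)v=0$; that is, $Ju=0$ and $(I-J)h=0$.

Fix $R>0$, and put $J_{l,s}=J(z_l+s\mu_lv,\mu_l)$. By Lemma 6.1, both $\langle u,J_{l,s}u\rangle$ and $\langle h,(I-J_{l,s})h\rangle$ tend to zero, uniformly for $0\le s\le R$. Since $0\preceq J_{l,s}\preceq I$ and $v=h+u$, it follows that $J_{l,s}v\to h$ uniformly. Therefore
$$N_{\mu_l}(z_l+R\mu_lv)-N_{\mu_l}(z_l)=\mu_l\int_0^R(MJ_{l,s}+I-J_{l,s})v\,ds=o(\mu_l).$$
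Theorem 2.2(1) gives $|N_\mu-N_0|\le\|M-I\|\sqrt\vartheta\,\mu$. Applying (6.1), dividing by $\mu_l$, and letting $l\to\infty$, we get
$$cR|v|\le2\|M-I\|\sqrt\vartheta.$$
This is false for large $R$.

(b) $\Rightarrow$ (a). We have $\mathbf JN_\mu(z)=MJ(z,\mu)+I-J(z,\mu)$. So there are $r,L>0$ with $\|\mathbf JN_\mu(z)^{-1}\|\le L$ whenever $|z-z^*|\le r$ and $0<\mu\le r$.

Each such $N_\mu$ is injective. Indeed, with $x=p(z,\mu)$,
$$N_\mu(z)=F(x^*)+M(x-x^*)+\mu^2\nabla f(x).$$
The right side is strictly monotone in $x$, and $x$ determines $z$.

Lifting segments that start at $N_\mu(z^*)$ shows that the image of $\{|z-z^*|<r\}$ contains the open ball of radius $r/L$ about $N_\mu(z^*)$. On that ball, $N_\mu^{-1}$ is $L$-Lipschitz. The maps $N_\mu$ are all $(\|M\|+1)$-Lipschitz. Hence $|z-z'|\le L|N_\mu(z)-N_\mu(z')|$ on a neighborhood of $z^*$ that does not depend on $\mu$. Letting $\mu\downarrow0$ gives (6.1). ∎

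EXAMPLE 6.3 (nondegeneracy does not imply (b)). Let $X=\{(t,u,v):t\ge(u^4+v^4)^{1/4}\}$ and $F(t,u,v)=(t,u-2,0)$. Then $x^*=(1,1,0)$ is a solution, with $y^*=F(x^*)=(1,-1,0)$. The faces complementary to those of $x^*$ and $y^*$ are the rays through $y^*$ and $x^*$, respectively. Since $M^Tx^*=x^*\notin\mathbb Ry^*$, the solution is nondegenerate in the sense of [5, section 6.3].

Put $t_s=(1+s^4)^{1/4}$, $x_s=(t_s,1,s)$, and $y_s=(1,-t_s^{-3},-s^3t_s^{-3})$. The vector $y_s$ is an inner normal to $X$ at $x_s$. So $z_s=x_s-y_s$ satisfies $N_0(z_s)=F(x_s)-y_s=O(|s|^3)$, while $|z_s-z^*|\ge|s|$. Thus (6.1) fails, and (b) fails for every self-concordant barrier.

**6.2. Convergence of the algorithm.**

THEOREM 6.4. *Let $X$ be a proper closed convex set definable in $\mathcal O$, let $F$ be monotone and $C^1$, and let $x^*$ be a strongly regular solution of $VI(X,F)$. Run the algorithm from any starting point, with the universal barrier or a barrier from Theorem 4.3. Then it either stops at $(x^*,F(x^*))$ or converges to that point superlinearly.*

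*If $\mathcal O$ is polynomially bounded, $\mathbf JF$ is locally Lipschitz, and the barrier comes from Theorem 4.3, then the order of convergence is at least $1+\gamma$ for some $\gamma>0$.*

*Proof.* The solution set is convex by monotonicity, and $x^*$ is isolated in it by strong regularity. So $x^*$ is the only solution. The map $p$ is semismooth by Theorem 5.2 or Theorem 2.2(1). Theorem 6.2 gives uniform nonsingularity along every subsequence converging to $(x^*,F(x^*))$. Both claims now follow from Theorem 2.2. ∎

## 7. Conclusion

Requiring a barrier to have a gradient definable in the same structure as its set raises the worst-case parameter $n$ by an arbitrarily small amount at most. For proper definable sets and monotone $C^1$ maps, the two barrier-dependent hypotheses of [5] can be replaced by strong regularity of the solution. Our arguments leave three questions open.

1. Does Theorem 4.3 hold with $\varepsilon=0$?
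2. If a definable set has a $\vartheta$-self-concordant barrier, does it have one with a definable gradient whose parameter is bounded in terms of $\vartheta$ alone?
3. For semialgebraic sets, how must the algebraic degree of $q$ grow with $n$, $1/\varepsilon$, and the description of $X$?
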